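# Strong convergence of gradient and heavy ball trajectories: generic counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract** Goudou and Munier proved that the trajectories of the gradient system $\dot x+\nabla\Phi(x)=0$ and of the heavy ball system $\ddot x+\lambda\dot x+\nabla\Phi(x)=0$ converge weakly when $\Phi$ is smooth, quasiconvex and has a minimizer. We show that, in a separable Hilbert space of infinite dimension, strong convergence may fail for generic initial conditions. For each $\lambda>0$ we construct a quasiconvex potential for which all gradient trajectories converge strongly, while the heavy ball does so only from a meagre set of initial conditions. We also construct a convex potential for which no nonconstant gradient trajectory converges strongly, nor any nonconstant proximal sequence with fixed step. Both potentials have a globally Lipschitz gradient and a unique minimizer. The first phenomenon is shown to be impossible when all critical points are minimizers.

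**Keywords** Quasiconvex function · Heavy ball with friction · Gradient system · Strong convergence · Genericity · Counterexample

**Mathematics Subject Classification** 37N40 · 46N10 · 34G20

## 1 Introduction

Let $H$ be a real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We wish to minimize a differentiable function $\Phi:H\to\mathbb R$ whose set $S$ of minimizers is nonempty. The function is quasiconvex when its sublevel sets are convex, and it then satisfies

$$\Phi(z)\le\Phi(x)\ \Longrightarrow\ \langle\nabla\Phi(x),z-x\rangle\le0. \tag{1}$$

Two classical dynamics are attached to this problem: the gradient system

$$\dot x(t)+\nabla\Phi(x(t))=0, \tag{2}$$

and the heavy ball system with friction $\lambda>0$ (see [2]),

$$\ddot x(t)+\lambda\dot x(t)+\nabla\Phi(x(t))=0,\qquad x(0)=x_0,\quad \dot x(0)=v_0. \tag{3}$$

For convex $\Phi$, weak convergence of the trajectories is due to Bruck [5] for (2) and to Alvarez [1] for (3). Goudou and Munier [6] extended both results to quasiconvex potentials. They obtained the same three sufficient conditions for strong convergence in the two systems: the limit is not a minimizer, $S$ has an interior point, or $\Phi$ is even. They also proved that, for a coercive Morse function in finite dimension, the heavy ball converges to a local minimum from generic initial conditions.

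Baillon's example [3] shows that some trajectories may fail to converge strongly. It leaves open two improvements of [6], both suggested by the statements just recalled.

- Is the convergence strong for generic initial conditions, or at least for one nonconstant gradient trajectory of a smooth potential?
- If all gradient trajectories converge strongly, do the heavy ball trajectories converge strongly too?

We answer both questions in the negative. In our main example the gradient system always converges in norm, but misses the minimizer. The heavy ball generically finds the minimizer, but only in the weak topology.

Section 2 contains the assumptions and the main statements. Section 3 builds the convex function on which all the examples rest. The convex case is treated in Sect. 4, the quasiconvex case in Sect. 5, and two discrete algorithms in Sect. 6. The Appendix gives a positive answer to the second question when every critical point is a minimizer.

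## 2 The continuous dynamical systems

All our potentials satisfy the assumptions of [6], with the minimum normalized to zero:

$$\Phi\text{ is quasiconvex and }C^1,\quad \nabla\Phi\text{ is Lipschitz on bounded sets},\quad S\ne\emptyset,\quad\min\Phi=0. \tag{4}$$

We use the following facts, taken from [6, Proposition 1, Theorems 1 and 2, Lemmas 2 and 4–6].

**Proposition 1** *Assume (4). Every trajectory $x(\cdot)$ of (2) or (3) is defined on $[0,+\infty)$ and has the following properties.*

(i) *It converges weakly to a critical point. The functions $\Phi(x(t))$ and $|x(t)-z|$, for $z\in S$, have finite limits.*

(ii) *If $\lim\Phi(x(t))>0$, the convergence is strong, and in the case of (2) the length is finite.*

(iii) *In the case of (3), $\dot x(t)\to0$, and the energy $E=\frac12|\dot x|^2+\Phi(x)$ satisfies $\dot E=-\lambda|\dot x|^2$.*

A set is *meagre* if it is contained in a countable union of closed sets with empty interior. A property is *generic* if it holds outside a meagre set.

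**Theorem 1** *Let $H$ be separable and infinite-dimensional, $\lambda>0$ and $L>\lambda^2/4$. There is a coercive quasiconvex $\Phi$, with $L$-Lipschitz gradient and $S=\{0\}$, such that the following hold.*

(i) *Every trajectory of (2) has finite length, and so converges strongly. Its limit is $0$ only if it starts at $0$.*

(ii) *For generic $(x_0,v_0)\in H\times H$, the trajectory of (3) satisfies*
$$\Phi(x(t))\to0,\qquad x(t)\rightharpoonup0,\qquad \lim_{t\to+\infty}|x(t)|>0.$$

**Theorem 2** *Let $H$ be separable and infinite-dimensional, and $L>0$. There is a coercive convex $\Phi$, with $L$-Lipschitz gradient and $S=\{0\}$, such that the following hold.*

(i) *No nonconstant trajectory of (2) converges strongly.*

(ii) *For every $\lambda>0$, the initial conditions from which (3) converges strongly form a meagre set.*

(iii) *If $\lambda>2\sqrt L$, then for each $x_0$ there is exactly one $v_0$ for which (3) converges strongly. This velocity is nonzero when $x_0\neq0$.*

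**Remark 1** The exceptional set in (iii) is as small as it can be. The proof shows that, when $\lambda>2\sqrt L$, such a velocity exists for every $x_0$ and every potential that has an $L$-Lipschitz gradient and a critical point.

Baillon's function is built from successive rotations in the coordinate planes of $\ell^2$, and we borrow this idea. Güler [7] transferred the example to the proximal algorithm, and further discrete examples are in [4,8]. As recalled in [6], Jendoubi and Poláčik [9] gave a method for passing from counterexamples for (2) to counterexamples for (3). In Theorem 1, by contrast, the potential has no bad gradient trajectory.

Baillon's function is infinite outside the positive cone, and regularizing it does not give Theorem 2: for its Moreau envelope, all gradient trajectories in the negative cone converge strongly. The main new task is to remove every such trajectory. We know of no earlier finite-valued convex function with property (i) of Theorem 2. Divergence from every nonzero starting point is known for products of three orthogonal projections [10], where the order of the factors may depend on the point. The recent examples of [12] concern vanishing friction.

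## 3 A minimizer that cannot be approached slowly

### 3.1 The space

Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the usual scalar product and norm of $\ell^2$, with coordinates indexed by $n\ge1$. Inequalities between vectors, and the decomposition $w=w_+-w_-$, are understood coordinatewise. Put

$$(Gw)_n=w_{n-1}+3w_n+w_{n+1},\qquad w_0:=0.$$

The operator $G$ is symmetric, with spectrum in $[1,5]$. All separable infinite-dimensional Hilbert spaces are isometric, so we may take

$$H=\ell^2,\qquad \langle x,y\rangle=(G^{-1}x,y).$$

Then $|x|\le\|x\|\le\sqrt5\,|x|$. Gradients, projections, distances $d(\cdot,\cdot)$ and the closed unit ball $\bar B$ refer to $\langle\cdot,\cdot\rangle$. In particular the gradient of $\frac12\|x_+\|^2$ is $Gx_+$.

**Lemma 1** *If $w\in\ell^2$ and $e^{-sG}w\ge0$ for all $s\ge0$, then $w=0$.*

*Proof* Let $p(s)=e^{-sG}w$. Since $G$ has nonnegative entries, $(-1)^kp^{(k)}=G^kp\ge0$ for all $k$. By Bernstein's theorem on completely monotone functions [14, Chap. IV], each coordinate $p_n$ is the Laplace transform of a nonnegative measure $\mu_n$ on $[0,+\infty)$.

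For $M\ge n$, let $\phi_i=\sin\frac{i\pi}{M+1}$ if $i\le M$, and $\phi_i=0$ otherwise. Then $G\phi\ge\gamma_M\phi$, where $\gamma_M=3+2\cos\frac{\pi}{M+1}$. Hence $(\phi,p)'\le-\gamma_M(\phi,p)$, and $p_n(s)=O(e^{-\gamma_Ms})$.

As $\gamma_M\to5$, the measure $\mu_n$ is carried by $[5,+\infty)$. Therefore $(Gw)_n=-p_n'(0)\ge5w_n$ for every $n$, and

$$0\le(Gw-5w,w)=-w_1^2-\sum_{n\ge1}(w_{n+1}-w_n)^2.$$

This forces $w=0$. □

### 3.2 The function

For $n\ge1$, $\beta\in[0,\pi/2]$ and $\alpha=(n-1)\pi/2+\beta$, define

$$K(\alpha)=\{x\le0:\ x_1=\dots=x_{n-1}=0,\ \ |x_n|\sin\beta\le|x_{n+1}|\cos\beta\}.$$

These closed convex cones decrease from $K(0)=\{x\le0\}$, and their intersection is $\{0\}$. For $\alpha'>\alpha$, rotations in coordinate planes carry any $x\in K(\alpha)$ into $K(\alpha')$ along a path of $\|\cdot\|$-length at most $(\alpha'-\alpha)\|x\|$.

For $j\ge0$ set

$$\theta_j=\frac1{100(j+1)},\qquad K_j=K\Big(\frac1{\sqrt5}\sum_{i<j}\theta_i\Big),\qquad m_j=\prod_{i<j}\theta_i .$$

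We obtain

$$K_0=\{x\le0\},\qquad\bigcap_jK_j=\{0\},\qquad d(x,K_{j+1})\le\theta_j|x|\quad\text{for }x\in K_j. \tag{5}$$

Fix a smooth, convex, strictly increasing function $\chi$ on $[0,+\infty)$ that vanishes to infinite order at $0$, with $\chi'\le1$ everywhere and $\chi''=0$ on $[1,+\infty)$. If $F\ge0$ is convex with Lipschitz gradient, then so is $\chi\circ F$. Indeed $|\nabla F|^2$ is at most a constant times $F$, so $\chi''(F)|\nabla F|^2$ is bounded. Define

$$\Psi(x)=\frac12\|x_+\|^2+\chi\Big(\sum_{j\ge0}m_j^2\,d(x,K_j)^2\Big)+(|x|-1)_+^2,\qquad C_r=\{\Psi\le r\}. \tag{6}$$

The function $\Psi$ is convex and coercive, vanishes only at $0$, and has a Lipschitz gradient.

A function of $x$ is called *flat* if it is $O(|x|^k)$ as $x\to0$, for every $k$. A potential $\Phi$ satisfying (4), with $S=\{0\}$ and a globally Lipschitz gradient, is called *adapted* if:

- **(A1)** $\nabla\Phi$ is flat, and hence so is $\Phi$.
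- **(A2)** For $x\ne0$, $\nabla\Phi(x)=g(x)\nabla\Psi(\hat x)$, where $g(x)\ge0$ and $\hat x\in H$ depend continuously on $x$, and $\hat x-x$ is flat.
- **(A3)** For every $r>0$, the inequality $\Phi(x)\le\sup_{C_r}\Phi$ implies $d(x,C_r)\le r$.

### 3.3 Slow curves

The following definition lets us treat continuous and discrete dynamics together. Consider a map $x:[T_0,+\infty)\to H\setminus\{0\}$ that is either continuous or constant on each interval $[k,k+1)$, $k\in\mathbb N$. We call it a *slow curve* of $\Phi$ if $x(t)\to0$ strongly and the next two conditions hold.

- **(S1)** There are $\kappa>0$ and a locally Lipschitz curve $y$ such that $\dot y=-\kappa\nabla\Phi(x)$ almost everywhere and, for every $k$, $|y(t)-x(t)|=O(|x(t)|^k)$ as $t\to+\infty$.
- **(S2)** For every large $T$, with $\rho=|x(T)|$, there is a nondecreasing $A:[T,+\infty)\to[0,\rho^2/4]$ such that
$$|x(t')-z|^2\le|x(t)-z|^2+A(t')-A(t)$$
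whenever $T\le t\le t'$, $|z|\le4\rho$, and $\Phi(z)\le\Phi(x(\cdot))$ on $[T,t')$.

**Proposition 2** *An adapted potential has no slow curve.*

We first show that a slow curve stays at a positive angle from $K_0$. Otherwise the cones $K_j$ would carry it along with little loss of norm.

**Lemma 2** *If $x$ is a slow curve of an adapted potential, then $d(x(T),K_0)>\theta_0|x(T)|$ for all large $T$.*

*Proof* Suppose the inequality fails at a time $T$ for which (S2) holds and $\rho=|x(T)|\le1/4$. Taking $z=0$ in (S2) gives $|x(t)|\le2\rho$ for $t\ge T$. For $j\ge1$ put

$$r_j=\chi(32m_{j+1}^2\rho^2)\le\theta_j\rho,\qquad c_j=\sup_{C_{r_j}}\Phi>0.$$

Since $\sum_{i>j}m_i^2\le2m_{j+1}^2$, formula (6) gives

$$K_j\cap4\rho\bar B\ \subset\ C_{r_j}\ \subset\ \{d(\cdot,K_j)\le6\theta_j\rho\}. \tag{7}$$

Let $t_0=T$. For $j\ge1$, let $t_j$ be the first time $t\ge T$ at which $\Phi(x(t))\le c_j$. These times are finite and nondecreasing. Write $u_j=x(t_j)$. By (A3) and (7), or by our assumption when $j=0$, we have $d(u_j,K_j)\le7\theta_j\rho$. By (5),

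$$d_j:=d(u_j,K_{j+1})\le9\theta_j\rho.$$

Let $z_j$ be twice the projection of $u_j$ onto $K_{j+1}$. Because $K_{j+1}$ is a cone,

$$z_j\in K_{j+1}\cap4\rho\bar B,\qquad |u_j-z_j|=|u_j|,\qquad |z_j|=2\sqrt{|u_j|^2-d_j^2}.$$

By (7), $\Phi(z_j)\le c_{j+1}$. So (S2) applies between $t_j$ and $t_{j+1}$, and with $a_j=A(t_{j+1})-A(t_j)$ it gives

$$|u_{j+1}-z_j|^2\le|u_j|^2+a_j .$$

If $|u_j|\ge\rho/2$, we deduce

$$|u_{j+1}|\ \ge\ 2\sqrt{|u_j|^2-d_j^2}-\sqrt{|u_j|^2+a_j}\ \ge\ |u_j|-\frac{4d_j^2+a_j}{\rho}.$$

Now $\sum4d_j^2\le324\rho^2\sum\theta_j^2<\rho^2/4$ and $\sum a_j\le\rho^2/4$. Since $|u_0|=\rho$, induction gives $|u_j|\ge\rho/2$ for all $j$.

On the other hand, $(u_j)$ converges strongly, because $(t_j)$ is monotone and $x$ has left limits and a limit at infinity. As $d(u_j,K_j)\to0$, the limit belongs to $\bigcap K_j=\{0\}$. This is a contradiction. □

*Proof of Proposition 2* Let $x$ be a slow curve. By (S1) and Lemma 2, there is $T$ such that $y\ne0$ and $d(y,K_0)\ge\theta_0|y|/2$ on $[T,+\infty)$. Introduce the time

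$$\tau(t)=\kappa\int_T^tg(x(s))\,ds.$$

The curve $y$ is constant on any interval where $\tau$ is constant, so $y(t)=Y(\tau(t))$ for some curve $Y$. By (A2) and a change of variables, $Y$ is locally Lipschitz, and for almost every $\tau$ we have $Y'=-\nabla\Psi(\hat x)$, evaluated at the corresponding time $t$.

Near $0$, the gradient of the second term of (6) is flat and the third term vanishes. With (A2) and (S1), this yields

$$Y'=-GY_++Z,\qquad |Z|\le M_k|Y|^k\quad\text{for every }k\geq1, \tag{8}$$

for suitable constants $M_k$. In particular $|Y'|\le C|Y|$, so

$$|Y(\tau)|\ge|Y(0)|e^{-C\tau}. \tag{9}$$

Since $y\to0$, it follows that $\tau(t)\to+\infty$. Moreover,

$$\langle GY_+,Y\rangle=\|Y_+\|^2\ge d(Y,K_0)^2\ge\theta_0^2|Y|^2/4,$$

so $Y$ decays exponentially.

Call a function of $\tau$ *negligible* if it is $O(e^{-k\tau})$ for every $k$. By (8), $Z$ is negligible. In the identity

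$$Y(\tau)=\int_\tau^\infty GY_+-\int_\tau^\infty Z,$$

the first integral is a nonnegative vector. Hence $Y_-$ is negligible, and so is $Y'+GY=Z-GY_-$.

Consequently $e^{\tau G}Y(\tau)$ has a limit $w$, from which it differs by a negligible amount. By (9), $w\ne0$. For every $s\ge0$,

$$e^{-sG}w=\lim_{\tau\to\infty}e^{(\tau-s)G}Y(\tau)=\lim_{\tau\to\infty}e^{(\tau-s)G}Y_+(\tau)\ge0.$$

This contradicts Lemma 1. □

## 4 The convex case: proof of Theorem 2

We take $\Phi=c\,\chi\circ\Psi$, with $c>0$ so small that $\nabla\Phi$ is $L$-Lipschitz. This function is convex and coercive. It is adapted, with $\hat x=x$, and $0$ is its only critical point.

### 4.1 Proof of (i)

A nonconstant trajectory of (2) never meets $0$, by uniqueness. If it converged strongly, its limit would be $0$. It would then be a slow curve, with $y=x$ in (S1) and, by (1), $A=0$ in (S2). Proposition 2 excludes this.

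### 4.2 Proof of (ii)

The lemmas of this subsection will also serve in Sect. 5. The first is the differential inequality of [1,6], integrated so that the bound is uniform in $z$.

**Lemma 3** *Assume (4), and let $x$ solve (3). For $T,D\ge0$ put*
$$q(t)=D|\dot x(T)|e^{-\lambda(t-T)}+\int_T^te^{-\lambda(t-s)}|\dot x(s)|^2ds .$$
*If $|z-x(T)|\le D$ and $\Phi(z)\le\Phi(x(\cdot))$ on $[T,t]$, then $\langle\dot x(t),x(t)-z\rangle\le q(t)$. Moreover,*
$$\int_T^\infty q\le\frac{D|\dot x(T)|}{\lambda}+\frac{E(T)}{\lambda^2}. \tag{10}$$

*Proof* By (1), the function $h=\frac12|x-z|^2$ satisfies $\ddot h+\lambda\dot h\le|\dot x|^2$ on $[T,t]$. Integration gives $\dot h(t)\le q(t)$. Inequality (10) follows from Fubini's theorem and $\lambda\int_T^\infty|\dot x|^2\le E(T)$. □

**Lemma 4** *Let $\Phi$ be adapted. If a trajectory of (3) converges strongly to $0$, then $|x(t)|=O(e^{-\lambda t})$.*

*Proof* Put $v=\dot x/\lambda$, $y=x+v$ and $F=\nabla\Phi(x)/\lambda$. Both $v$ and $y$ tend to $0$, and

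$$\dot y=-F,\qquad\dot v=-\lambda v-F.$$

*First case: $|y|\le|v|$ for all large $t$.* Then $|x|\le2|v|$, and (A1) gives $\frac d{dt}|v|\le-\lambda|v|+C|v|^2$ almost everywhere. So $|v|$ decays exponentially and is integrable. Gronwall's lemma then gives $|v|=O(e^{-\lambda t})$, which proves the claim.

*Second case: $|v|<|y|$ at arbitrarily large times.* Wherever $|v|\le|y|$, (A1) gives $|F|\le M_k|y|^k$ for every $k\geq1$. In this region $y$ cannot reach $0$ in finite time. For large $t$, the ratio $\omega_k=|v|/|y|^k$ satisfies there

$$\dot\omega_k\le-\lambda\omega_k+\frac{|F|}{|y|^k}+k\omega_k\frac{|F|}{|y|}\le-\frac\lambda2\omega_k+M_{k+1}|y|.$$

For $k=1$, this shows that $\omega_1<1$ persists once it holds at a sufficiently large time. It then shows that $\omega_k\to0$ for every $k$. Thus $x$ is eventually nonzero, and (S1) holds.

For (S2), apply Lemma 3 with $D=5\rho$ and set $A(t)=2\int_T^tq$. We have $|\dot x(T)|=o(\rho)$ and $E(T)=o(\rho^2)$, so (10) gives $A\le\rho^2/4$ for large $T$. Hence $x$ is a slow curve, and Proposition 2 rules out this case. □

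When $\nabla\Phi$ is $L$-Lipschitz, the flow $\psi_t:(x_0,v_0)\mapsto(x(t),\dot x(t))$ of (3) is a homeomorphism of $H\times H$. Put

$$\Omega=\frac\lambda2+\sqrt{\frac{\lambda^2}4+L}.$$

**Lemma 5** *For every open ball $U\subset H\times H$ there is $c>0$ such that, for all $t\ge0$, the set $\psi_t(U)$ contains a ball of radius $ce^{-\Omega t}$.*

*Proof* For two trajectories $x$ and $\tilde x$, let $\eta=e^{\lambda t/2}(x-\tilde x)$ and $b=\Omega-\lambda/2$. Then $|\ddot\eta|\le b^2|\eta|$. Hence $b|\eta|+|\dot\eta|$ is at least $e^{-bt}$ times its initial value. It follows that $\psi_t^{-1}$ is Lipschitz with constant $Ce^{\Omega t}$, where $C$ does not depend on $t$. □

**Lemma 6** *Let $\Phi$ be adapted. The initial conditions from which (3) converges strongly to $0$ form a meagre set.*

*Proof* By Lemma 4, this set is covered by the closed sets

$$\mathcal F_M=\{(x_0,v_0):\ |x(t)|\le Me^{-\lambda t}\text{ for all }t\ge0\},\qquad M\in\mathbb N.$$

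Choose $k$ with $k\lambda>\Omega$. By (A1), uniformly on $\mathcal F_M$,

$$|\dot x(t)+\lambda x(t)|=\Big|\int_t^\infty\nabla\Phi(x(s))\,ds\Big|\le Ce^{-k\lambda t}.$$

Any ball contained in $\psi_t(\mathcal F_M)$ therefore has radius $O(e^{-k\lambda t})$. By Lemma 5, $\mathcal F_M$ has empty interior. □

Since $0$ is the only critical point of $c\,\chi\circ\Psi$, this proves (ii).

### 4.3 Proof of (iii)

We use the classical Lyapunov–Perron argument. With $a=\lambda/2$ and $\eta=e^{at}x$, equation (3) becomes

$$-\ddot\eta+a^2\eta=e^{at}\nabla\Phi(e^{-at}\eta).$$

Its bounded solutions with $\eta(0)=x_0$ are the fixed points of

$$\eta\ \mapsto\ e^{-at}x_0+\int_0^\infty\frac{e^{-a|t-s|}-e^{-a(t+s)}}{2a}\,e^{as}\nabla\Phi(e^{-as}\eta(s))\,ds .$$

On bounded continuous curves, this map is a contraction of ratio $L/a^2<1$. So exactly one trajectory issued from $x_0$ is $O(e^{-at})$. This uses only the Lipschitz bound and $\nabla\Phi(0)=0$, which justifies Remark 1. By Lemma 4, no other trajectory issued from $x_0$ converges strongly.

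Finally, $(|\eta|^2)''\ge2(a^2-L)|\eta|^2\ge0$. Being convex and bounded, $|\eta|^2$ is nonincreasing. At $t=0$ this reads $\langle v_0,x_0\rangle\le-a|x_0|^2$, so $v_0\ne0$ when $x_0\ne0$. □

## 5 The quasiconvex case: proof of Theorem 1

Decreasing $L$ if necessary, we fix $\mu$ such that

$$\lambda^2/4<\mu<L<2\lambda^2 .$$

The last inequality means that $\Omega<2\lambda$. We shall create a sequence of critical level sets that stop the gradient system but that the heavy ball generically crosses.

### 5.1 The potential

Near these levels we need the sublevel sets to be parallel to each other. We obtain this by adding balls to the sets $C_r$. This is a sublevel sum in the sense of [13], an operation also mentioned in [6, Remark 4].

Let $\ell$ be a Lipschitz constant of $\nabla\Psi$. If $\Psi(x)=r>0$, then $|x|\le1+\sqrt r$, and convexity gives

$$|\nabla\Psi(x)|\ge b(r):=\frac r{1+\sqrt r}.$$

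Put $s_j=2^{-j}$ for $j\ge1$. Choose a smooth nondecreasing $R:(0,+\infty)\to(0,+\infty)$ that is constant near each $s_j$, tends to $0$ at $0$, has $R''$ bounded on $[1,+\infty)$, and satisfies

$$4\ell s\le b(R(s)),\qquad s\le\chi(R(s)). \tag{11}$$

Such a choice is possible because (11) only asks $R$ to majorize an increasing function that tends to $0$ at $0$ and is $O(s^2)$ at infinity.

For $0<r<r'$ we have $\frac r{r'}C_{r'}\subset C_r\subset C_{r'}$, so $d(x,C_r)$ is continuous and nonincreasing in $r$. For $x\ne0$ there is therefore a unique $s=\sigma(x)>0$ with $d(x,C_{R(s)})=s$. Set $\sigma(0)=0$. Then

$$\{\sigma\le s\}=C_{R(s)}+s\bar B\qquad(s>0). \tag{12}$$

It follows that $\sigma$ is quasiconvex, coercive and $1$-Lipschitz.

For $x\ne0$, let $\hat x$ be the projection of $x$ onto $C_{R(\sigma(x))}$. Put $p(x)=\nabla\Psi(\hat x)$ and $\nu=p/|p|$. Thus

$$x=\hat x+\sigma(x)\nu(x),\qquad\Psi(\hat x)=R(\sigma(x)),\qquad|p(x)|\ge4\ell\sigma(x). \tag{13}$$

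**Lemma 7** *On $H\setminus\{0\}$, the map $x\mapsto\hat x$ is $4$-Lipschitz and $\sigma$ is differentiable, with*
$$\nabla\sigma=\frac{p}{|p|+R'(\sigma)}.$$
*For every $s>0$, this gradient is Lipschitz on $\{\sigma\ge s\}$.*

*Proof* Let $\Delta$ denote increments between $x$ and $x+h$. By (13),

$$|\Delta\nu|\le\frac{2|\Delta p|}{|p(x)|}\le\frac{|\Delta\hat x|}{2\sigma(x)},\qquad|\Delta\hat x|\le|h|+|\Delta\sigma|+\sigma(x)|\Delta\nu|\le2|h|+\frac12|\Delta\hat x|.$$

Hence $|\Delta\hat x|\le4|h|$ and $\Delta\nu=O(|h|)$. Since $\langle\nu,\Delta\nu\rangle=-\frac12|\Delta\nu|^2$, the two identities in (13) give

$$\langle\nu,h\rangle=\langle\nu,\Delta\hat x\rangle+\Delta\sigma+O(|h|^2),\qquad|p|\langle\nu,\Delta\hat x\rangle=R'(\sigma)\Delta\sigma+O(|h|^2).$$

The formula for $\nabla\sigma$ follows. On $\{\sigma\ge s\}$, the maps $p$ and $R'(\sigma)\ge0$ are Lipschitz and $|p|\ge4\ell s$. This proves the last assertion. □

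Let $\Gamma(s)$ be the least Lipschitz constant of $\nabla\sigma$ on $\{\sigma\ge s\}$. It is nonincreasing in $s$. We can therefore choose a positive, nondecreasing, $\mu$-Lipschitz function $\delta$ on $(0,+\infty)$ with $\delta\,\Gamma\le L-\mu$. With $\Sigma=\{0,s_1,s_2,\dots\}$, define

$$f(s)=\int_0^s\min\{\delta(u),\ \mu\operatorname{dist}(u,\Sigma)\}\,du,\qquad\Phi=f\circ\sigma .$$

**Lemma 8** *The potential $\Phi$ is coercive, quasiconvex and adapted, and its gradient is $L$-Lipschitz. Its critical points are $0$ and the points of the level sets $\{\sigma=s_j\}$.*

*Proof* The function $f$ is strictly increasing and unbounded. So $\Phi$ is coercive and quasiconvex, and $S=\{0\}$. Since $f'(s)\le\mu s$ and $|\nabla\sigma|\le1$, we have $\nabla\Phi(0)=0$ and $|\nabla\Phi(x)|\le\mu\sigma(x)\le\mu|x|$. If $0<s=\sigma(x)\le\sigma(x')$, then

$$|\nabla\Phi(x)-\nabla\Phi(x')|\le\mu|x-x'|+f'(s)\Gamma(s)|x-x'|\le L|x-x'|.$$

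The description of the critical points follows from $\nabla\sigma\ne0$.

For $x\neq0$ we have $x\notin C_{R(\sigma(x))}$, so (11) gives $\sigma(x)\le\chi(\Psi(x))$. Thus $\sigma$ is flat. This proves (A1), and also (A2), with $g=f'(\sigma)/(|p|+R'(\sigma))$.

Given $r>0$, choose $s$ with $R(s)=r$. By (12), $\sup_{C_r}\Phi\le f(s)$ and $\{\Phi\le f(s)\}=C_r+s\bar B$. As $s\le\chi(r)\le r$, (A3) holds. □

### 5.2 Proof of (i)

Let $x$ solve (2) with $x(0)\ne0$, and choose $j$ such that $s_j<\sigma(x(0))$. The set $\{\sigma=s_j\}$ consists of equilibria, so by uniqueness $x$ never reaches it. Hence $\lim\Phi(x(t))\ge f(s_j)>0$, and Proposition 1(ii) gives the result.

### 5.3 Proof of (ii)

The motion across a critical level is governed by a scalar equation. Put

$$\Lambda=\frac\lambda2+\sqrt{\frac{\lambda^2}4+\mu},\qquad\text{so that}\qquad\Lambda(\Lambda-\lambda)=\mu .$$

**Lemma 9** *There is a constant $C$ with the following property. Let $\xi$ and $\dot\xi$ be bounded on a half-line $[T,+\infty)$, with $\dot\xi$ locally Lipschitz and*
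$$\big|\ddot\xi+\lambda\dot\xi+\mu|\xi|\big|\le\varepsilon\quad\text{almost everywhere}.$$
*Then $|\dot\xi+\Lambda\xi|\le C\varepsilon$ on this half-line.*

*Proof* The bounded function $\zeta=\dot\xi+\Lambda\xi$ satisfies $|\dot\zeta-(\Lambda-\lambda)\zeta+2\mu\xi_+|\le\varepsilon$. Integrating from infinity gives

$$\sup|\zeta|\le\frac{2\mu\sup\xi_++\varepsilon}{\Lambda-\lambda}. \tag{14}$$

It is thus enough to bound $\sup\xi_+$ by a fixed multiple of $\varepsilon$.

Suppose there is no such bound. Scaling and translating in time, we find functions $\xi_n$ on $[0,+\infty)$ that satisfy the hypothesis with $\varepsilon_n\to0$, and such that $\xi_n\le1$ and $\xi_n(0)\ge1/2$. By (14) and $\dot\xi_n=\zeta_n-\Lambda\xi_n$, the functions $\xi_n,\dot\xi_n,\ddot\xi_n$ are uniformly bounded. A subsequence converges locally in $C^1$ to a bounded solution of

$$\ddot\xi+\lambda\dot\xi+\mu|\xi|=0,\qquad\xi(0)>0.$$

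While it is positive, this solution is an underdamped oscillation, because $\mu>\lambda^2/4$. It therefore reaches $0$ at some time $t_*$ with negative velocity. Afterwards it is a negative multiple of $e^{(\Lambda-\lambda)(t-t_*)}-e^{-\Lambda(t-t_*)}$. This is unbounded, a contradiction. □

**Lemma 10** *For each $j$, the initial conditions from which (3) converges strongly to a point of $\{\sigma=s_j\}$ form a meagre set.*

*Proof* Let $I\subset(0,+\infty)$ be a compact neighbourhood of $s_j$ on which $R'=0$ and $f'(s)=\mu|s-s_j|$. On $\{\sigma\in I\}$ we have $|\nabla\sigma|=1$. Along a trajectory lying in this set, put

$$\xi=\sigma(x)-s_j,\qquad\zeta=\dot\xi+\Lambda\xi=\langle\nabla\sigma(x),\dot x\rangle+\Lambda\xi .$$

Suppose the trajectory converges strongly to a point of $\{\sigma=s_j\}$. For large $t$ we have $\ddot x+\lambda\dot x=-\mu|\xi|\nabla\sigma(x)$. Since $\nabla\sigma$ is Lipschitz on $\{\sigma\in I\}$,

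$$\ddot\xi+\lambda\dot\xi+\mu|\xi|=O(|\dot x|^2)\quad\text{almost everywhere}.$$

Let $W=|\dot x|+\Lambda|\xi|$ and $\overline W(t)=\sup_{s\ge t}W(s)$, which tends to $0$. Lemma 9 gives $|\zeta|\le C\overline W^2$ for large $t$. Also, almost everywhere,

$$\dot W\le-\lambda|\dot x|+(\mu-\Lambda^2)|\xi|+\Lambda|\zeta|=-\lambda W+\Lambda|\zeta|.$$

Therefore $\overline W(t+1)\le e^{-\lambda}\,\overline W(t)\,(1+C'\overline W(t))$. This first shows that $\overline W$ decays exponentially. The product of the factors $1+C'\overline W(t+n)$ then converges, so $\overline W=O(e^{-\lambda t})$. Hence $\zeta=O(e^{-2\lambda t})$.

The initial condition thus belongs to one of the closed sets

$$\mathcal T_M=\{(x_0,v_0):\ \sigma(x(t))\in I\text{ and }|\zeta(t)|\le Me^{-2\lambda t}\text{ for all }t\ge M\},\qquad M\in\mathbb N.$$

At a fixed position $x$ with $\sigma(x)\in I$, adding $h\nabla\sigma(x)$ to the velocity adds $h$ to $\zeta$. So, for $t\ge M$, any ball contained in $\psi_t(\mathcal T_M)$ has radius at most $Me^{-2\lambda t}$. Since $\Omega<2\lambda$, Lemma 5 shows that $\mathcal T_M$ has empty interior. □

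A strong limit is a critical point. By Lemmas 6, 8 and 10, the initial conditions that give strong convergence therefore form a meagre set.

For every other initial condition, Proposition 1(ii) gives $\Phi(x(t))\to0$. The sublevel sets of $\Phi$ are weakly closed, so the weak limit is $0$. The limit of $|x(t)|$ exists by Proposition 1(i), and it is positive because the convergence is not strong. Theorem 1 is proved. □

**Remark 2** This potential is not of class $C^2$, since $f'$ has a corner at each $s_j$. We do not know whether Theorem 1 holds with a $C^2$ potential, or with $L\le\lambda^2/4$.

## 6 The proximal and gradient algorithms

The implicit and explicit discretizations of (2), with a fixed step $\gamma$, are

$$x_{k+1}=x_k-\gamma\nabla\Phi(x_{k+1}),\qquad\gamma>0, \tag{15}$$

$$x_{k+1}=x_k-\gamma\nabla\Phi(x_k),\qquad0<\gamma<1/L. \tag{16}$$

**Theorem 3** *Let $\Phi$ be the convex potential of Sect. 4. No sequence generated by (15) or (16) from a point $x_0\ne0$ converges strongly.*

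*Proof* Since $\nabla\Phi(0)=0$, and $\gamma L<1$ in (16), no iterate is $0$. Suppose the sequence converges strongly. Its limit is a critical point, hence $0$. We show that $x(t)=x_{\lfloor t\rfloor}$ is a slow curve, which contradicts Proposition 2.

Let $y$ be the piecewise affine curve with $y(k)=x_{k-1}$ for (15), and $y(k)=x_k$ for (16). Then $\dot y=-\gamma\nabla\Phi(x)$ almost everywhere, and $|y-x|\le\gamma|\nabla\Phi(x)|$. So (S1) follows from (A1).

In both schemes $\Phi(x_k)$ is nonincreasing, and $\Phi(z)\le\Phi(x_k)$ implies

$$|x_{k+1}-z|^2\le|x_k-z|^2+2\gamma\big(\Phi(x_k)-\Phi(x_{k+1})\big).$$

For (15), this follows from the convexity inequality at $x_{k+1}$. For (16), it follows from (1) and the descent inequality $|x_{k+1}-x_k|^2\le2\gamma(\Phi(x_k)-\Phi(x_{k+1}))$. Since $\Phi$ is flat, (S2) holds with $A(t)=2\gamma(\Phi(x(T))-\Phi(x(t)))$. □

## Appendix: Equivalence of the two systems when all critical points are minimizers

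The nonminimal critical points in Theorem 1 cannot be dispensed with. Here $H$ is any real Hilbert space.

**Theorem 4** *Assume (4), suppose that every critical point of $\Phi$ is a minimizer, and let $\lambda>0$. All trajectories of (2) converge strongly if and only if all trajectories of (3) converge strongly.*

For convex potentials, comparisons of this kind belong to the theory of almost-orbits and rest on the nonexpansiveness of the gradient flow. That property is not available here. We compare the two trajectories at equal levels instead of equal times, as in Moreau's sweeping process [11].

*Proof* By Proposition 1, $\Phi$ tends to $0$ along every trajectory of either system. In particular $E(t)\to0$ for (3).

Let $x$ solve (3), with $x(T)\notin S$. Let $t^*\le+\infty$ be the first time after $T$ at which $x$ meets $S$. Let $u$ solve (2) with $u(0)=x(T)$. The function $\Phi(u(\cdot))$ has a negative derivative and tends to $0$. The relation

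$$\Phi(u(\tau(t)))=\min_{T\le s\le t}\Phi(x(s))$$

therefore defines a locally Lipschitz nondecreasing map $\tau$ from $[T,t^*)$ onto $[0,+\infty)$. Put $U=u\circ\tau$. By (1), $u$ does not move away from any minimizer, so $|U-x(T)|\le D:=2d(x(T),S)$.

Almost everywhere,

$$\frac12\frac d{dt}|x-U|^2=\langle\dot x,x-U\rangle+\dot\tau\,\langle\nabla\Phi(U),x-U\rangle .$$

Where $\dot\tau\ne0$ we have $\Phi(x)=\Phi(U)$, so the second term is nonpositive by (1). For fixed $t$, Lemma 3 applies to $z=U(t)$ and bounds the first term by $q(t)$. Hence

$$|x(t)-u(\tau(t))|^2\le\frac{4\,d(x(T),S)\,|\dot x(T)|}{\lambda}+\frac{2E(T)}{\lambda^2},\qquad T\le t<t^*. \tag{17}$$

Suppose that all trajectories of (2) converge strongly, and let $x$ solve (3). If $x$ meets $S$ at arbitrarily large times $T$, Lemma 3 with $z=x(T)$ gives $|x(t)-x(T)|^2\le2E(T)/\lambda^2$ for $t\ge T$. Otherwise $t^*=+\infty$ for large $T$, and (17) places a tail of $x$ arbitrarily close to a strongly convergent curve. In both cases $x$ satisfies the Cauchy criterion.

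Conversely, suppose that all trajectories of (3) converge strongly, and let $u$ be a nonconstant solution of (2). Release the ball at rest from $u(s)$. Its trajectory has a strong limit as $t\uparrow t^*$. By (17),

$$\limsup_{a,b\to+\infty}|u(a)-u(b)|\le\frac{2\sqrt{2\Phi(u(s))}}{\lambda}.$$

Letting $s\to+\infty$ shows that $u$ converges strongly. □

For general quasiconvex potentials, Theorem 1 disproves the implication from (2) to (3). We leave the converse implication open in that generality.

## References

1. Alvarez, F.: On the minimizing property of a second order dissipative system in Hilbert spaces. SIAM J. Control Optim. **38**, 1102–1119 (2000)
2. Attouch, H., Goudou, X., Redont, P.: The heavy ball with friction method, I. The continuous dynamical system. Commun. Contemp. Math. **2**, 1–34 (2000)
3. Baillon, J.-B.: Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. J. Funct. Anal. **28**, 369–376 (1978)
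4. Bauschke, H.H., Matoušková, E., Reich, S.: Projection and proximal point methods: convergence results and counterexamples. Nonlinear Anal. **56**, 715–738 (2004)
5. Bruck, R.E.: Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. J. Funct. Anal. **18**, 15–26 (1975)
6. Goudou, X., Munier, J.: The gradient and heavy ball with friction dynamical systems: the quasiconvex case. Math. Program., Ser. B **116**, 173–191 (2009)
7. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
8. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
9. Jendoubi, M.A., Poláčik, P.: Non-stabilizing solutions of semilinear hyperbolic and elliptic equations with damping. Proc. Roy. Soc. Edinburgh Sect. A **133**, 1137–1153 (2003)
10. Kopecká, E., Paszkiewicz, A.: Strange products of projections. Israel J. Math. **219**, 271–286 (2017)
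11. Moreau, J.-J.: Evolution problem associated with a moving convex set in a Hilbert space. J. Differ. Equ. **26**, 347–374 (1977)
12. Morteza, P.: Nonconvergent Nesterov trajectories for smooth convex objectives. arXiv:2612.36924 (2026)
13. Seeger, A., Volle, M.: On a convolution operation obtained by adding level sets: classical and new results. RAIRO Rech. Opér. **29**, 131–154 (1995)
14. Widder, D.V.: The Laplace Transform. Princeton University Press, Princeton (1941)
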